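# A short proof of the asymptotic normality of an extreme quantile estimator for the log-generalized Weibull-tail model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic normality of the extreme quantile estimator of Albert, Dutfoy, Gardes and Girard, and of their index and scale estimators. It rests on a deterministic inequality and on the central limit theorem for i.i.d. variables. Their assumptions suffice, provided that the uniformity in their second-order condition is understood in the relative sense used in their proofs. For their quantile estimator, a weaker Lipschitz-type bound on the remainder is enough. If only ordinary local uniformity is assumed, a counterexample shows that the original statement is false. In that case we prove it under a stronger restriction on the number of order statistics.

**Keywords:** Extreme quantiles, Moment estimator, Second-order extended regular variation.

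**AMS 2000 subject classification:** 62G32, 62G20.

## 1 Introduction

Let $X\ge 1$ be a random variable with survival function $S$, and let $Q(\beta):=\inf\{y;\ S(y)\le\beta\}$. Estimating $Q(\beta_n)$ from $n$ observations requires extrapolation when $n\beta_n$ stays bounded. The classical theory [8, Chapter 4] extrapolates by assuming that $Q(1/\cdot)$ is of extended regular variation. De Valk [10] proposed to assume this of $V(x):=\ln Q(e^{-x})$ instead. Estimators for the resulting model were studied by de Valk and Cai [11] and by Albert, Dutfoy, Gardes and Girard [1].

The main result of [1] is the asymptotic normality of an extreme quantile estimator. Theorem 2 there treats generic estimators of the tail parameters, Theorems 3 and 4 treat moment-type estimators, and Corollary 1 combines them. The only proof known to us is the original one. It uses Lyapunov's theorem and several laws of large numbers for triangular arrays, together with a long Taylor computation. It also distinguishes cases according to the second-order parameters and to the range of extrapolation.

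Three observations remove these steps. An exact identity replaces the second-order expansion of $\ln V$. After rescaling, the summands of the empirical moments converge in $L^2$ to powers of an exponential variable, so the ordinary central limit theorem applies. Finally, one monotonicity property covers all ranges of extrapolation.

The second-order condition of [1] admits two readings, described in Paragraph 1.2. Under the one used in the proofs of [1], we recover the four results above in full. Under the other they are false as stated, and we prove corrected versions by the same argument.

### 1.1 Tail model

For $\theta\in\mathbb R$, $\rho\le 0$ and a positive function $a$, set
$$L_\theta(y):=\int_1^y s^{\theta-1}ds,\qquad H_{\theta,\rho}(y):=\int_1^y s^{\theta-1}L_\rho(s)\,ds,\qquad R(x,y):=\frac{V(xy)-V(x)}{a(x)}-L_\theta(y).$$
We keep the labels of [1] for the assumptions taken from there.

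**(A2)** For some $\rho<0$ and some function $\tilde A$ tending to $0$, one has $R(x,y)/\tilde A(x)\to H_{\theta,\rho}(y)$ as $x\to\infty$, locally uniformly in $y>0$.

As usual, $a$ and $\tilde A$ are measurable and $\tilde A$ is eventually of constant sign. Then $a$ and $|\tilde A|$ are regularly varying with indices $\theta$ and $\rho$ [8, Appendix B]. We use two standard properties of a regularly varying function $f>0$, see [3]. First, $f(xy)/f(x)$ converges locally uniformly in $y>0$. Second, if the index $\rho$ is negative, then $f(xy)\le 2y^{\rho/2}f(x)$ for $y\ge1$ and $x$ large (Potter's bound).

The function $V$ is nondecreasing and eventually positive. Let $r:=a/V$, $\theta_+:=\max(\theta,0)$ and $\theta_-:=\min(\theta,0)$. When $\theta\ne\rho$, the hypotheses of [1] involve a second rate function $A$, defined in [8, Lemma B.3.16] as follows. The ratio $(r-\theta_+)/\tilde A$ has a limit in $[-\infty,\infty]$. If the limit is infinite then $A=\theta_+-r$, and otherwise $A$ is a nonzero constant multiple of $\tilde A$. We only need that $|A|$ is regularly varying, that $A\to0$, and that
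$$\tilde A=O(|A|),\qquad r-\theta_+=O(|A|).\tag{1}$$

### 1.2 Uniformity near $y=1$

The observations probe $R(x,y)$ at points where $y-1$ is of order $1/\ln n$, and $H_{\theta,\rho}(y)\sim(y-1)^2/2$ as $y\to1$. It therefore matters whether the uniform error in (A2) is additive or relative. For $\kappa\in[0,2]$, consider the condition

**(R$_\kappa$)** $R(x,y)=O\big(|\tilde A(x)|(y-1)^\kappa\big)$ as $x\to\infty$, uniformly in $y\in(1,2]$.

It gets stronger as $\kappa$ increases. Three values are of interest.

- $\kappa=0$. The condition follows from (A2) with ordinary (additive) local uniformity. This is the meaning of (A2) in our statements.
- $\kappa=2$. The condition follows from the relative reading of (A2), namely $R(x,y)=\tilde A(x)H_{\theta,\rho}(y)(1+o(1))$ uniformly in $y\in(1,2]$. This reading is used in [1], in the case $d_n\to1$ of the proof of Theorem 2 and, for $\ln V$, in equation (21). It is also the form of the second-order condition in [7].
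- $\kappa=1$. The condition holds, for instance, if $V$ is $C^1$, $a(x)=xV'(x)$ and $V'(xs)/V'(x)-s^{\theta-1}=O(|\tilde A(x)|)$ uniformly in $s\in[1,2]$. To see this, integrate in $s$.

The bias is governed by
$$B_\kappa(x):=\max\big(x^{1-\kappa}|\tilde A(x)|,\ |A(x)|/x\big).$$
Note that $B_1$ is the function $B$ of [1] and that, by (1), $B_2(x)$ is of the order of $|A(x)|/x$.

### 1.3 Related work and outline

The estimators and the four-term decomposition of the quantile error come from [1], and are modelled on the moment estimator [6] and on [8, Section 4.3]. The reduction to exponential variables is Rényi's [9]. It is used in [1] and [7], and the dominated convergence argument for the rescaled moments appears in [7, Lemma 2]. Comparing the exceedances directly with an ideal i.i.d. sample is in the spirit of the coupling method [4]. For large $y$, Lemma 1(ii) below is a variant of [8, Lemma 4.3.5]. Lemma 2(i) is an instance of the classical monotonicity of the coefficient of variation under the star order [2]. Both are proved here, and no result of [1] is used. For the covariance inequality we refer to [5].

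Section 2 recalls the estimators and Section 3 states the limit theorems. Section 4 presents the counterexample. All proofs are in Section 5.

## 2 Inference

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$. Throughout the paper,
$$k_n\to\infty,\qquad k_n/n\to0,\qquad n\beta_n\to c\in[0,\infty),$$
and
$$t_n:=\ln(n/k_n),\qquad d_n:=\ln(1/\beta_n)/t_n,\qquad \delta_n:=\min(1,d_n-1).$$
Since $t_n(d_n-1)=\ln(k_n/(n\beta_n))\to\infty$, we have $d_n>1$ eventually and
$$t_n\delta_n\to\infty.\tag{2}$$

**Quantile estimator.** Given estimators $\hat\theta_n$ of $\theta$ and $\hat a_n$ of $a(t_n)$, let
$$\check Q_n(\beta_n):=X_{n-k_n,n}\exp\big[\hat a_nL_{\hat\theta_n}(d_n)\big].\tag{3}$$

**Parameter estimators.** Let $F$ be a standard exponential variable. For $j\in\{1,2\}$, $t>0$ and $\zeta<1$, put
$$M_n^{(j)}:=\frac1{k_n}\sum_{i=0}^{k_n-1}\big(\ln\ln X_{n-i,n}-\ln\ln X_{n-k_n,n}\big)^j,$$
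$$\mu_j(t,\zeta):=\mathbb E\big[L_\zeta(1+F/t)^j\big],\qquad \Psi_t(\zeta):=\frac{\mu_1^2(t,\zeta)}{\mu_2(t,\zeta)}.$$
The estimators of [1] are $\hat\theta_n^{(M)}:=\hat\theta_{n,+}+\hat\theta_{n,-}$ and $\hat a_n^{(M)}$, where
$$\hat\theta_{n,+}:=\frac{M_n^{(1)}}{\mu_1(t_n,0)},\qquad \hat\theta_{n,-}:=\Psi_{t_n}^{-1}\left(\frac{[M_n^{(1)}]^2}{M_n^{(2)}}\right),\qquad \hat a_n^{(M)}:=\frac{M_n^{(1)}\ln X_{n-k_n,n}}{\mu_1(t_n,\hat\theta_{n,-})}.\tag{4}$$
We shall see that $\Psi_t$ is strictly decreasing, and that (4) is well defined with probability tending to one. The convention adopted on the complementary event is immaterial. The estimator (3) built on $\hat\theta_n^{(M)}$ and $\hat a_n^{(M)}$ is denoted by $\check Q_n^{(M)}(\beta_n)$.

## 3 Main results

### 3.1 Quantile estimation

We first consider arbitrary parameter estimators satisfying the following condition.

**(A3)** For some positive sequence $\sigma_n\to0$ and some random vector $(\Omega,\Theta,\Lambda)$,
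$$\sigma_n^{-1}\left(\frac{\ln X_{n-k_n,n}-V(t_n)}{a(t_n)H_{\theta,0}(d_n)},\ \hat\theta_n-\theta,\ \frac{L_\theta(d_n)}{H_{\theta,0}(d_n)}\Big(\frac{\hat a_n}{a(t_n)}-1\Big)\right)\xrightarrow{d}(\Omega,\Theta,\Lambda).$$

**Theorem 1** *Assume (A2), (A3) and (R$_\kappa$) for some $\kappa\in[0,2]$. If $\sigma_n\ln d_n\to0$ and $\sigma_n^{-1}\tilde A(t_n)\,\delta_n^{\kappa-2}\to0$, then*
$$\frac{\sigma_n^{-1}}{a(t_n)H_{\theta,0}(d_n)}\ln\frac{\check Q_n(\beta_n)}{Q(\beta_n)}\xrightarrow{d}\Omega+\Theta+\Lambda.$$
*Moreover, $\hat a_n/a(t_n)$ and $H_{\hat\theta_n,0}(d_n)/H_{\theta,0}(d_n)$ tend to $1$ in probability.*

For $\kappa=2$, this gives Theorem 2 and Proposition 1 of [1]. If $d_n\to d\in(1,\infty]$, then $\delta_n$ is bounded away from $0$ and one may take $\kappa=0$. In that case these two results hold under either reading of (A2).

### 3.2 Parameter estimation

**Theorem 2** *Assume (A2) with $\theta\ne\rho$ and (R$_\kappa$) for some $\kappa\in[0,2]$. Suppose that $t_n^2/k_n\to0$ and $k_nB_\kappa^2(t_n)\to0$.*

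*(i) One has $k_n^{1/2}t_n^{-1}(\hat\theta_n^{(M)}-\theta)\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If $\kappa\le1$, then*
$$k_n^{1/2}\left(\frac{\hat\theta_n^{(M)}-\theta}{t_n},\ \frac{\hat a_n^{(M)}}{a(t_n)}-1\right)\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\right).$$

Since $t_n\le\ln n$, part (i) with $\kappa=2$ gives [1, Theorem 3], and part (ii) with $\kappa=1$ gives [1, Theorem 4]. Combining the two theorems yields the main result.

**Corollary 1** *Assume (A2) with $\theta\ne\rho$ and (R$_\kappa$) for some $\kappa\in[0,1]$. If $k_nB_\kappa^2(t_n)\to0$ and $[t_n\max(1,\ln d_n)]^2/k_n\to0$, then*
$$\frac{k_n^{1/2}/t_n}{a(t_n)H_{\theta,0}(d_n)}\ln\frac{\check Q_n^{(M)}(\beta_n)}{Q(\beta_n)}\xrightarrow{d}\mathcal N(0,1).$$
*The same holds with $a(t_n)$ and $\theta$ replaced by $\hat a_n^{(M)}$ and $\hat\theta_n^{(M)}$ in the normalization.*

For $\kappa=1$, the conditions on $(k_n)$ and $(\beta_n)$ are implied by those of [1, Corollary 1], and $(d_n)$ need not converge. As (R$_2$) implies (R$_1$), that corollary follows under the relative reading. Under the additive reading one takes $\kappa=0$, at the price of the extra requirement $k_n^{1/2}t_n\tilde A(t_n)\to0$.

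## 4 A counterexample under the additive reading

Fix $\eta\in(0,1)$ and let
$$V(x):=x+\frac1x+\frac{\sin x}{x^{1+\eta}},\qquad x\ge3,$$
extended linearly to $[0,3]$ with $V(0)=0$. This function is continuous and increasing, so it is the function $V$ associated with $X:=\exp V(F)$. Let $k_n:=\lfloor(\ln n)^{3+\eta}\rfloor$.

**Proposition 1** *Conditions (A2) and (R$_\eta$) hold with $\theta=1$, $\rho=-2$, $a(x)=x-1/x$ and $\tilde A(x)=2/x^2$. Moreover, $k_n/\ln^2n\to\infty$ and $k_nB_1^2(t_n)\to0$. Nevertheless:*

*(i) For $\beta_n=n^{-2}$, the three normalized errors in Theorem 2(ii) and Corollary 1 diverge in probability along a subsequence.*

*(ii) Let $\hat\theta_n=1$, $\hat a_n=a(t_n)$ and $\sigma_n=t_n/k_n^{1/2}$. There is a sequence $(\beta_n)$ with $n\beta_n\to0$ and $d_n\to1$ such that (A3) holds with limit $0$ and $\sigma_n^{-1}\tilde A(t_n)\to0$, while the normalized error in Theorem 1 diverges in probability.*

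Thus Theorems 3 and 4 and Corollary 1 of [1], as well as the case $d=1$ of its Theorem 2, fail under the additive reading. Since $\eta$ is arbitrary, $\kappa=1$ is the smallest exponent for which (R$_\kappa$) makes [1, Corollary 1] valid with its original conditions on $(k_n)$.

## 5 Appendix: Proofs

We drop the index $n$ from $k_n,t_n,d_n,\delta_n$, and $C$ denotes a positive constant that may change from line to line.

We may assume that $\ln X_i=V(E_i)$ with $E_1,\dots,E_n$ independent and standard exponential. Let $T:=E_{n-k,n}$. By Rényi's representation, the $k$ excesses $E_{n-i,n}-T$, $0\le i<k$, listed in random order, form an i.i.d. standard exponential sample $F_1,\dots,F_k$. Also, $T$ is a sum of independent exponential variables with means $1/i$, $k<i\le n$. Hence $\mathbb ET=t+O(1/k)$ and $\operatorname{Var}T\le1/k$, so that
$$T-t=O_{\mathbb P}(k^{-1/2}).\tag{5}$$
In particular, $f(T)/f(t)\xrightarrow{\mathbb P}1$ for every regularly varying $f$.

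For $u\ge0$ and $\zeta<1$, define
$$G_x(u):=\frac{x}{r(x)}\ln\frac{V(x+u)}{V(x)},\qquad \varphi_{x,\zeta}(u):=xL_\zeta(1+u/x)=\int_0^u(1+v/x)^{\zeta-1}dv,$$
and $m_j(x,\zeta):=\mathbb E[\varphi_{x,\zeta}(F)^j]=x^j\mu_j(x,\zeta)$. The integral form shows that
$$0\le\varphi_{x,\zeta}(u)\le u,\qquad |\varphi_{x,\zeta}(u)-\varphi_{t,\zeta}(u)|\le(1-\zeta)\,|1/x-1/t|\,u^2.\tag{6}$$
With this notation,
$$\Big(\frac{T}{r(T)}\Big)^jM_n^{(j)}=\frac1k\sum_{i=1}^kG_T(F_i)^j=:m_j(t,\theta_-)(1+e_j),\qquad j\in\{1,2\},\tag{7}$$
where the last equality defines the relative errors $e_1$ and $e_2$.

### 5.1 Preliminary lemmas

The first lemma contains all that is needed about $V$.

**Lemma 1** *Assume (A2) and (R$_\kappa$). For $x$ large enough:*

*(i) $a(xy)/a(x)=y^\theta\big(1+O(|\tilde A(x)|)\big)$ uniformly in $y\in[1/2,4]$.*

*(ii) $|R(x,y)|\le C|\tilde A(x)|\,L_\theta(y)\min(1,y-1)^{\kappa-1}$ for all $y>1$.*

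*(iii) If $\theta\ne\rho$, then $|G_x(u)-\varphi_{x,\theta_-}(u)|\le CB_\kappa(x)(1+u)^{3+\theta_+}$ for all $u\ge0$.*

The second lemma concerns the centering functions.

**Lemma 2** *(i) For every $t>0$, $\Psi_t$ is strictly decreasing on $(-\infty,1)$.*

*(ii) As $t\to\infty$, locally uniformly in $\zeta<1$,*
$$m_j(t,\zeta)\to j!,\qquad t\,\partial_\zeta\ln m_1(t,\zeta)\to1,\qquad t\,\partial_\zeta\ln\Psi_t(\zeta)\to-1.$$

The third lemma linearizes the estimators.

**Lemma 3** *Assume (A2) with $\theta\ne\rho$. Let $w=w_n\ge k^{-1/2}$ satisfy $tw\to0$ and $A(t)=o(tw)$. If $e_1$ and $e_2$ are $O_{\mathbb P}(w)$, then*
$$\frac{\hat\theta_n^{(M)}-\theta}{t}=e_2-2e_1+o_{\mathbb P}(w),\qquad \frac{\hat a_n^{(M)}}{a(t)}-1=3e_1-e_2+o_{\mathbb P}(w)+O_{\mathbb P}(|\tilde A(t)|).$$

### 5.2 Proofs of main results

**Proof of Theorem 1** – Write $L:=L_\theta(d)$ and $H:=H_{\theta,0}(d)$. The ratio $H/L$ is the mean of $\ln s$ on $[1,d]$ for the weight $s^{\theta-1}$. It therefore increases with $d$, and it is equivalent to $(d-1)/2$ as $d\to1$. Likewise, $L$ increases with $d$ and is equivalent to $d-1$ as $d\to1$. Hence
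$$\delta/C\le H/L\le\ln d,\qquad H\ge\delta^2/C.\tag{8}$$
By (A3) and (8), $\hat a_n/a(t)-1=O_{\mathbb P}(\sigma_n\ln d)=o_{\mathbb P}(1)$. For $\zeta$ between $\theta$ and $\hat\theta_n$, comparing the integrands gives
$$\big|\ln(H_{\zeta,0}(d)/H)\big|\le|\hat\theta_n-\theta|\ln d=o_{\mathbb P}(1).$$
This proves the two consistency claims. Since $\partial_\zeta L_\zeta=H_{\zeta,0}$, it also gives $L_{\hat\theta_n}(d)-L=(\hat\theta_n-\theta)H(1+o_{\mathbb P}(1))$.

Now $\ln Q(\beta_n)=V(td)=V(t)+a(t)[L+R(t,d)]$, so
$$\frac{1}{a(t)H}\ln\frac{\check Q_n(\beta_n)}{Q(\beta_n)}=\frac{V(T)-V(t)}{a(t)H}+\frac{\hat a_n}{a(t)}\,\frac{L_{\hat\theta_n}(d)-L}{H}+\frac LH\Big(\frac{\hat a_n}{a(t)}-1\Big)-\frac{R(t,d)}H.\tag{9}$$
Divided by $\sigma_n$, the first three terms converge jointly to $(\Omega,\Theta,\Lambda)$. By Lemma 1(ii) and (8), the last term is $O(|\tilde A(t)|\delta^{\kappa-2})=o(\sigma_n)$. ■

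**Proof of Theorem 2** – Let $\varphi:=\varphi_{t,\theta_-}$. By Lemma 1(iii), (5), (6) and $B_\kappa(T)=o_{\mathbb P}(k^{-1/2})$,
$$|G_T(u)-\varphi(u)|\le o_{\mathbb P}(k^{-1/2})\,(1+u)^{3+\theta_+},$$
where the $o_{\mathbb P}$ term does not depend on $u\ge0$. Since $\varphi(u)\le u$ and $F$ has moments of all orders,
$$\frac1k\sum_{i=1}^kG_T(F_i)^j=\frac1k\sum_{i=1}^k\varphi(F_i)^j+o_{\mathbb P}(k^{-1/2}).$$
By dominated convergence, $\varphi(F)^j\to F^j$ in $L^2$. The variance of $k^{-1}\sum_i[\varphi(F_i)^j-F_i^j]$ is thus $o(1/k)$, and
$$\frac1k\sum_{i=1}^k\varphi(F_i)^j-m_j(t,\theta_-)=\frac1k\sum_{i=1}^k(F_i^j-j!)+o_{\mathbb P}(k^{-1/2}).$$
As $m_j(t,\theta_-)\to j!$, definition (7) and the central limit theorem yield
$$k^{1/2}(e_1,e_2)=k^{-1/2}\sum_{i=1}^k\Big(F_i-1,\ \frac{F_i^2}2-1\Big)+o_{\mathbb P}(1)\xrightarrow{d}(N_1,N_2)\sim\mathcal N\left(0,\begin{pmatrix}1&2\\2&5\end{pmatrix}\right).$$
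Lemma 3 applies with $w=k^{-1/2}$, because $|A(t)|\le tB_\kappa(t)=o(tw)$. If $\kappa\le1$, we also have $|\tilde A(t)|\le B_\kappa(t)=o(w)$. The two limits are therefore $N_2-2N_1$ and $3N_1-N_2$. Their variances are $1$ and $2$, and their covariance is $-1$. ■

**Proof of Corollary 1** – We apply Theorem 1 with $\sigma_n=t/k^{1/2}$. By assumption, $\sigma_n\to0$ and $\sigma_n\ln d\to0$. By (2),
$$\sigma_n^{-1}|\tilde A(t)|\,\delta^{\kappa-2}\le k^{1/2}B_\kappa(t)\,(t\delta)^{\kappa-2}\to0.$$
It remains to check (A3). Let $x:=\min(t,T)$ and $y:=\max(t,T)/x$, so that $y-1=O_{\mathbb P}(t^{-1}k^{-1/2})$ by (5). Condition (R$_\kappa$) gives
$$\frac{|V(T)-V(t)|}{a(t)}=\frac{a(x)}{a(t)}\big[L_\theta(y)+R(x,y)\big]=O_{\mathbb P}\big(t^{-1}k^{-1/2}+t^{-\kappa}|\tilde A(t)|\big)=O_{\mathbb P}(t^{-1}k^{-1/2}).$$
By (8), the first component in (A3) is then $O_{\mathbb P}((t\delta)^{-2})$. By (8) and Theorem 2(ii), the third is $O_{\mathbb P}((t\delta)^{-1})$. Both vanish by (2), and the second converges to $\mathcal N(0,1)$ by Theorem 2(i). ■

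### 5.3 Proofs of auxiliary results

**Proof of Lemma 1** – (i) Expanding $V(2xy)-V(xy)$ by (A2), first around $xy$ and then around $x$, gives
$$a(xy)\big[L_\theta(2)+O(|\tilde A(x)|)\big]=a(x)\big[L_\theta(2y)-L_\theta(y)+O(|\tilde A(x)|)\big].$$
The claim follows since $L_\theta(2y)-L_\theta(y)=y^\theta L_\theta(2)$.

(ii) For $y\le2$ this is (R$_\kappa$), because $L_\theta(y)$ is of the order of $y-1$. For $y>2$, write $y=b^m$ with $b\in[2,4]$ and $m$ a positive integer. By (A2) and repeated use of (i),
$$V(xb^{j+1})-V(xb^j)=a(x)\,b^{j\theta}L_\theta(b)\prod_{i=0}^j\big(1+O(|\tilde A(xb^i)|)\big).$$
Potter's bound gives $\sum_{i\ge0}|\tilde A(xb^i)|\le C|\tilde A(x)|$, so the product is $1+O(|\tilde A(x)|)$ uniformly in $j$ and $b$. Now sum over $0\le j<m$ and use $\sum_{j<m}b^{j\theta}L_\theta(b)=L_\theta(y)$.

(iii) Let $y:=1+u/x$ and $r:=r(x)$. Both $V(xy)/V(x)=1+rL_\theta(y)+rR(x,y)$ and $1+rL_\theta(y)$ are at least $1$, so their logarithms differ by at most $r|R(x,y)|$. Next,
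$$\frac1r\ln\big(1+rL_\theta(y)\big)-L_{\theta_-}(y)=(\theta_+-r)\int_1^y\frac{s^{\theta_--1}L_\theta(s)}{1+rL_\theta(s)}\,ds.$$
Indeed, both sides vanish at $y=1$, and their derivatives agree because $s^{\theta_+}=1+\theta_+L_\theta(s)$. Using $L_\theta(s)\le(s-1)s^{\theta_+}$, part (ii) and (1), we obtain
$$\Big|\frac1r\ln\frac{V(xy)}{V(x)}-L_{\theta_-}(y)\Big|\le C|\tilde A(x)|(y-1)^\kappa y^{1+\theta_+}+C|A(x)|(y-1)^2y^{\theta_+}.$$
Multiply by $x$, and use $y-1=u/x$ and $y\le1+u$. ■

**Proof of Lemma 2** – Write $\varphi:=\varphi_{t,\zeta}$. We have
$$t\,\partial_\zeta\varphi(u)=\int_0^ut\ln(1+v/t)\,(1+v/t)^{\zeta-1}dv\in[0,u^2/2].\tag{10}$$
Together with (6), this allows differentiation under the expectation.

(i) The function $g(u):=\partial_\zeta\varphi(u)/\varphi(u)$ is a weighted mean of $\ln(1+v/t)$ over $v\in[0,u]$, so it is strictly increasing in $u$. So is $\varphi$. Under the probability $\mathbb P^*$ with density $\varphi(F)/m_1$, the variables $\varphi(F)$ and $g(F)$ thus have positive covariance (Chebyshev's association inequality). Therefore
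$$\partial_\zeta\ln\Psi_t(\zeta)=2\left(\frac{\mathbb E[\varphi g]}{\mathbb E[\varphi]}-\frac{\mathbb E[\varphi^2g]}{\mathbb E[\varphi^2]}\right)=-2\,\frac{\operatorname{Cov}^*(\varphi,g)}{\mathbb E^*[\varphi]}<0.$$

(ii) Along any sequence with $t\to\infty$ and $\zeta<1$ bounded, $\varphi(u)\to u$ and $t\,\partial_\zeta\varphi(u)\to u^2/2$. By (6), (10) and dominated convergence, $m_j\to j!$ and $t\,\partial_\zeta m_j\to j\,\mathbb E[F^{j+1}]/2$. Hence $t\,\partial_\zeta\ln m_j$ tends to $1$ for $j=1$ and to $3$ for $j=2$. Finally, $\ln\Psi_t=2\ln m_1-\ln m_2$. ■

**Proof of Lemma 3** – By (7),
$$\ln\frac{[M_n^{(1)}]^2}{M_n^{(2)}}=\ln\Psi_t(\theta_-)+2e_1-e_2+o_{\mathbb P}(w).$$
On $[\theta_--1/2,\theta_-+1/2]$, the slope of $\ln\Psi_t$ is uniformly $-(1+o(1))/t$ by Lemma 2(ii). Since $tw\to0$, the equation defining $\hat\theta_{n,-}$ has a solution in this interval with probability tending to one. By Lemma 2(i) it has no other. The mean-value theorem, applied to $\ln\Psi_t$ and then to $\ln m_1(t,\cdot)$, gives
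$$\frac{\hat\theta_{n,-}-\theta_-}{t}=e_2-2e_1+o_{\mathbb P}(w),\qquad \ln\frac{m_1(t,\hat\theta_{n,-})}{m_1(t,\theta_-)}=e_2-2e_1+o_{\mathbb P}(w).\tag{11}$$
By (4) and (7),
$$\hat\theta_{n,+}=r(T)\,\frac tT\,(1+e_1)\,\frac{m_1(t,\theta_-)}{m_1(t,0)},\qquad \hat a_n^{(M)}=a(T)\,\frac tT\,(1+e_1)\,\frac{m_1(t,\theta_-)}{m_1(t,\hat\theta_{n,-})},$$
and $t/T=1+o_{\mathbb P}(w)$ by (5).

In the first formula, $r(T)=\theta_++O_{\mathbb P}(|A(t)|)$ by (1). The last ratio is bounded, and it equals $1$ when $\theta_+>0$. Thus $\hat\theta_{n,+}-\theta_+=O_{\mathbb P}(|A(t)|+w)=o_{\mathbb P}(tw)$. In the second formula, $a(T)/a(t)=1+o_{\mathbb P}(w)+O_{\mathbb P}(|\tilde A(t)|)$ by Lemma 1(i). Both claims now follow from (11). ■

### 5.4 Proof of the counterexample

**Proof of Proposition 1** – Let $p(x):=x^{-1-\eta}\sin x$. For $x$ and $xy$ at least $3$,
$$a(x)R(x,y)=\frac{(y-1)^2}{xy}+p(xy)-p(x).\tag{12}$$
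Since $(y-1)^2/y=2H_{1,-2}(y)$ and $p(x)=o(1/x)$, condition (A2) holds. For $y>1$,
$$|p(xy)-p(x)|\le2x^{-1-\eta}\min(1,x(y-1))\le2x^{-1}(y-1)^\eta,$$
which gives (R$_\eta$). Moreover $r(x)-1\sim-2/x^2$, so $|A(x)|$ and $B_1(x)$ are of order $x^{-2}$. As $k^{1/2}\sim t^{(3+\eta)/2}$ and $t\sim\ln n$, the stated conditions on $k$ hold.

Set $w:=t^{-1-\eta}$, so that $wk^{1/2}\sim t^{(1-\eta)/2}\to\infty$. Since $V'$ is bounded on $(3,\infty)$, we have $V(T)-V(t)=O_{\mathbb P}(k^{-1/2})$.

(i) As $t_n\to\infty$ and $t_{n+1}-t_n\to0$, there is a subsequence along which $t_n\to0$ modulo $2\pi$. We work along it. From $\ln V(x)=\ln x+x^{-2}+x^{-2-\eta}\sin x+O(x^{-4})$ and $r(x)=1+O(x^{-2})$, we get, uniformly in $u\ge0$,
$$G_x(u)=\varphi_{x,0}(u)+x^{-1-\eta}[\sin(x+u)-\sin x]+O\big(x^{-2}(1+u)\big).$$
By (5) and (6), it follows that
$$G_T(u)=\varphi_{t,0}(u)+w\sin u+o_{\mathbb P}(w)(1+u)^2.$$
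Insert this in (7). The sampling fluctuations are $O_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(w)$, and $\mathbb E[\sin F]=\mathbb E[F\sin F]=1/2$. Hence $e_j=w/2+o_{\mathbb P}(w)$ for $j\in\{1,2\}$, and Lemma 3 gives
$$\hat\theta_n^{(M)}-1=-tw\big(1/2+o_{\mathbb P}(1)\big),\qquad \hat a_n^{(M)}/a(t)-1=w\big(1+o_{\mathbb P}(1)\big).$$
So the two errors of Theorem 2(ii) diverge.

Furthermore, $d\to2$, and (A3) holds with $\sigma_n=tw$ and limit $(0,-1/2,0)$. Also $\tilde A(t)=o(tw)$. By Theorem 1, the normalized error of Corollary 1 equals $-wk^{1/2}(1/2+o_{\mathbb P}(1))$, which tends to $-\infty$.

(ii) Choose $u\in[2\ln k,\,2\ln k+2\pi]$ with $|\sin(t+u)-\sin t|\ge1$, and let $\beta_n:=e^{-t-u}$. Then $n\beta_n\le1/k\to0$ and $d=1+u/t\to1$, and
$$\sigma_na(t)H_{\theta,0}(d)\sim\frac{u^2}{2k^{1/2}}.$$
The first component in (A3) is thus $O_{\mathbb P}(u^{-2})=o_{\mathbb P}(1)$, and the other two are zero. Also $\sigma_n^{-1}\tilde A(t)=2k^{1/2}t^{-3}\to0$. However, (12) gives
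$$a(t)|R(t,d)|=w\,|\sin(t+u)-\sin t|+O(u/t^2)\ge w/2$$
for large $n$. The last term of (9), divided by $\sigma_n$, is therefore at least $(1+o(1))\,wk^{1/2}/u^2$ in absolute value. This tends to infinity because $u=O(\ln t)$. ■
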